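\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\err}{\mathcal E}

\begin{document}
\title{The Price of Limited Randomization in Episodic\\ Finite-Horizon MDPs with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimal policy of a constrained Markov decision process (CMDP) may have to randomize, and the known sample-optimal algorithms let it do so without limit. We determine how the cost of learning depends on the randomness that a policy is given. A policy is a deterministic function of the history and of a seed with a prescribed law $\rho$, and the learner competes with the best feasible policy of this form. With $S$ states, $A$ actions, horizon $H$, non-stationary transitions and at most $C$ successors per transition, the minimax number of episodes is
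\[
\tilde\Theta\Big(\frac{SAH^3}{\epsilon^2}\,D\Big),\qquad
D=\Big(\sum_\xi\rho(\xi)\sqrt{1+\min\{C,\,H\rho(\xi)/\epsilon\}}\Big)^2 .
\]
The upper bound is online and polylogarithmic in the number of constraints. The lower bound holds for every seed once there are $H/\epsilon$ states and constraints, and for uniform seeds already with one constraint. For large $C$, the factor $D$ is of order $1+2^{-R_{3/2}(\rho)}H/\epsilon$, where $R_{3/2}$ is the R\'enyi entropy of order $3/2$. Each bit of this entropy thus halves the sample complexity, until the unconstrained rate is reached.
\end{abstract}

\section{Introduction}

A constrained Markov decision process (CMDP) \cite{altman} asks for a policy that minimizes one expected cost and keeps others below given thresholds. An unconstrained MDP always has a deterministic optimal policy \cite{puterman}, but a CMDP need not. Algorithms for learning CMDPs therefore output randomized policies, and they depend on the convexity that randomization provides. For example, Kalagarla, Jain and Nuzzo \cite{kjn} obtain a probably approximately correct (PAC) guarantee by planning with a linear program over occupancy measures. Unlimited randomization is not always acceptable. A vehicle controller may have to be reproducible, and a treatment protocol may be allowed to split patients into only a few groups of fixed sizes.

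We ask what randomization is worth to the learner. In each episode the policy receives a seed $\xi\sim\rho$, and it is otherwise deterministic. A constant seed gives the deterministic policies, and a seed with very small atoms approximates all randomized policies. The transition probabilities are unknown and are observed only through trajectories. The bound of \cite{kjn} grows with the number $C$ of possible successor states, whereas later bounds for randomized policies with one constraint do not \cite{lly}. We show that a dependence on $C$ is unavoidable when randomness is limited, and we determine it.

Our algorithm first solves the non-convex problem in an empirical model. This model is too coarse to evaluate all policies, so the solution may badly violate the true constraints. We prove that the violation can be repaired by changing the policy on histories of small probability, where random rounding is accurate. The repair is a convex problem, which we solve with fresh data.

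The following heuristic explains the resulting rate. Let $\nu=\epsilon/H$. A seed value of probability $w$ leads in one step to at most $w/\nu$ histories that are too likely to be rounded. With $n$ samples, fitting their actions causes an error of about $\sqrt{w/(\nu n)}$. Averaging over the seed gives $\sum_\xi\rho(\xi)^{3/2}/\sqrt{\nu n}$.

\textbf{Contribution.} We characterize the sample complexity of episodic CMDPs as a function of the seed law, up to logarithmic factors and jointly in $S,A,H,C$ and $\epsilon$ (Theorems~\ref{thm:up} and~\ref{thm:low}). The price relative to the unconstrained rate $SAH^3/\epsilon^2$ is as follows.
\begin{center}
\begin{tabular}{l|l}
Seed & Price $D$, up to constants\\\hline
none & $\min\{C,H/\epsilon\}$\\
$b$ fair bits & $1+\min\{C,2^{-b}H/\epsilon\}$\\
any law $\rho$, with $C\ge H/\epsilon$ & $1+2^{-R_{3/2}(\rho)}H/\epsilon$
\end{tabular}
\end{center}
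Thus $\log_2(H/\epsilon)$ fair bits per episode improve the dependence on the accuracy from $\epsilon^{-3}$ to $\epsilon^{-2}$. Neither Shannon entropy nor min-entropy gives the correct value of a seed. A coin of bias $0.9$ is worth $0.35$ bits, while those two entropies are $0.47$ and $0.15$.

\textbf{Related Work.} For randomized policies, \cite{kjn} proves a bound of $\tO(SAC^2H^2/\epsilon^2)$ episodes for stationary transitions; see also \cite{efroni,hasan}. With one constraint, optimal rates are known under a generative model \cite{vys} and online, where Liu, Li and Yang \cite{lly} obtain $\tO(SAH^3/\epsilon^2)$. Many constraints are handled in \cite{mj} by reward-free exploration. A logarithmic dependence on the number of objectives is obtained in \cite{wang} under a generative model. These works do not restrict randomization.

Computing an optimal deterministic policy under constraints is NP-hard \cite{feinberg}. McMahan \cite{mcmahan} gives an approximation scheme for one constraint and a known model, using the same history-dependent deterministic policies as we do. Deterministic policies are learned by policy gradient under additional structural assumptions in \cite{montenegro}. Lu and Yi \cite{luyi} study them under a chance constraint, and prove a lower bound that is quadratic in the inverse margin on instances with two successors. We know of no earlier result that relates sample complexity to the randomness available to the policy.

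Several of our tools are borrowed. That small atoms can replace randomization goes back to \cite{dww}, and our last step is a form of randomized rounding \cite{rt}. Exploration uses the Q-learning weights of \cite{jin} and inverse-count rewards as in \cite{menard}. We also use Maurey's sampling argument \cite{pisier}, chaining \cite{dudley} and multiplicative weights \cite{fs}. The lower bound uses the tree with a waiting state from \cite{domingues}, and the moment-matching method for estimating $\ell_1$ distances \cite{lns,vv}. The main new steps are the repair argument (Lemma~\ref{lem:repair}) and the use of constraints to isolate the atoms of an arbitrary seed (Lemma~\ref{lem:rigid}).

\section{Preliminaries}

\subsection{Notation}
For a distribution $q$ and a function $g$ on the states, $qg$ is the mean and $\Var_q(g)$ is the variance. The symbols $\lesssim$ and $O(\cdot)$ hide numerical constants. The symbols $\tO$, $\tilde\Omega$ and $\tilde\Theta$ also hide powers of $\ln(SAH(I+1)/(\epsilon\delta))$. We write $\nu=\epsilon/H$ throughout.

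\subsection{Finite-Horizon MDPs}
The MDP has $S$ states, $A$ actions, horizon $H$, a fixed initial state $s_1$ and transition laws $p_h(\cdot|s,a)$. Each law is supported on at most $C$ states. The MDP is \emph{stationary} if $p_h$ does not depend on $h$.

Fix a law $\rho$ on a finite set. Each episode starts with an independent \emph{seed} $\xi\sim\rho$. A \emph{history} at step $h\le H+1$ is $\tau=(\xi,s_1,a_1,\dots,s_h)$. The class $\Pi_\rho$ consists of all maps from histories to actions. We write $\E^\pi_q$ for the expectation under policy $\pi$ and transition kernel $q$. For $x>0$, define
\begin{equation}\label{eq:D}
D_\xi(x)=1+\min\{C,\rho(\xi)/x\},\qquad D(x)=\Big(\sum_\xi\rho(\xi)\sqrt{D_\xi(x)}\Big)^2 .
\end{equation}
The R\'enyi entropy of order $3/2$ is $R_{3/2}(\rho)=-2\log_2\sum_\xi\rho(\xi)^{3/2}$. If $C\ge1/x$, then $D(x)$ is within a factor $2$ of $1+2^{-R_{3/2}(\rho)}/x$.

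\subsection{Finite-Horizon Constrained MDPs}
There are costs $d_{i,h}(s,a)\in[0,1]$ for $0\le i\le I$, where $i=0$ is the objective, and thresholds $l_1,\dots,l_I$. Put
\[
f_i=\frac1H\sum_{h=1}^Hd_{i,h}(s_h,a_h),\qquad J_i(\pi;q)=\E_q^\pi f_i,\qquad J_i(\pi)=J_i(\pi;p).
\]
The expected total cost is $HJ_i(\pi)$, and the problem is
\begin{equation}\label{eq:obj}
\pi^*\in\operatorname*{argmin}_{\pi\in\Pi_\rho}J_0(\pi)\quad\text{s.t.}\quad HJ_i(\pi)\le l_i,\quad 1\le i\le I .
\end{equation}

For a probability vector $\lambda$ on $\{0,\dots,I\}$, let $f_\lambda=\sum_i\lambda_if_i$. We measure the distance between two such vectors by $\max_{h,s,a}|\sum_i(\lambda_i-\lambda_i')d_{i,h}(s,a)|$, which bounds $|f_\lambda-f_{\lambda'}|$. For $j\ge1$, let $\cN_j$ be the set of empirical distributions of $\lceil4^j\ln(2SAH)\rceil$ indices. Sampling the indices from $\lambda$ and applying Hoeffding's inequality shows that every $\lambda$ is within $2^{-j}$ of $\cN_j$.

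\section{The Learning Problem}

The learner knows $\rho$, $C$, the costs and the thresholds. It knows neither $p$ nor its supports. In each episode it selects a policy in $\Pi_\rho$, possibly using private randomness, and observes the resulting history. A policy $\pi\in\Pi_\rho$ is \emph{$\epsilon$-optimal} if
\[
HJ_0(\pi)\le HJ_0(\pi^*)+\epsilon\quad\text{and}\quad HJ_i(\pi)\le l_i+\epsilon\quad(1\le i\le I).
\]
As in \cite{kjn}, we count the episodes whose policy is not $\epsilon$-optimal. Each selected policy is judged by itself, so the learner's private randomness cannot serve as an additional seed.

\begin{assumption}\label{asm}
Problem \eqref{eq:obj} is feasible.
\end{assumption}

\section{The {\tt PRR} Algorithm}

\paragraph{Algorithm Description.}
The Plan--Repair--Round algorithm ({\tt PRR}) computes a plan $\hat\pi$ in an empirical model. It then learns a mixture of policies that depart from $\hat\pi$ at a price, and rounds this mixture to one policy in $\Pi_\rho$. Let $c_0,c_1$ be large numerical constants. Let $\eta=2^{-j_0}$ be the largest power of two not exceeding $\nu/c_0$, and set
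\[
L=\Big\lceil c_1\ln\frac{SAH(I+1)}{\eta\delta}\Big\rceil,\qquad \beta=\frac{9L}\eta,\qquad T_0=\frac{L\beta}\eta,\qquad T=\frac L{\eta^2}.
\]

\begin{algorithm}[h]
\caption{{\tt PRR}: Plan--Repair--Round}
\begin{algorithmic}[1]
\State $\hat p\gets\textsc{Explore}(L^5D(\eta)/\eta)$. If the MDP is known to be stationary, use instead the pooled variant with argument $L^5(D(\eta)+H)/\eta$.
\State Let $\hat\pi\in\Pi_\rho$ minimize $J_0(\pi;\hat p)$ subject to $J_i(\pi;\hat p)\le l_i/H+\nu/2$ for all $i\ge1$. Put $y_i=J_i(\hat\pi;\hat p)$.
\State Run $\hat\pi$ for $T_0$ episodes. Let $\bar w(\tau)$ be the frequency of history $\tau$, and put $\kappa(\tau)=2\beta\bar w(\tau)+2\eta$.
\State $\tilde p\gets\textsc{Explore}(L^5/\eta)$, without pooling.
\For{$t=1,\dots,T$}
\State Let $\lambda^t_i\propto\exp(\eta\sum_{t'<t}X_{t',i})$, and let $\lambda$ be a nearest point of $\cN_{j_0}$ to $\lambda^t$.
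\State Let $\pi_t$ be a deterministic optimal policy of the switching problem for $\lambda$ and $\tilde p$.
\State Run $\pi_t$ once and record $X_{t,i}=f_i+(\text{price paid})-y_i$ for $0\le i\le I$.
\EndFor
\State \Return $\pi^{\rm out}=\textsc{Round}(\pi_1,\dots,\pi_T)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Exploration.}
The routine $\textsc{Explore}(B)$ counts visits to a set $\cZ$ of \emph{cells}. These are the triples $(h,s,a)$, or the pairs $(s,a)$ in the pooled variant. It first runs $K=\lceil(|\cZ|BL+SAH^2L^3)/\eta\rceil$ episodes of Q-learning. Let $r^k_h(s,a)=\min\{1,B/N^k\}$, where $N^k$ is the number of visits to the cell of $(h,s,a)$ before episode $k$. If the triple $(h,s,a)$ was visited in the earlier episodes $k_1<\dots<k_t$, set
\begin{equation}\label{eq:Q}
Q^k_h(s,a)=2r_h^k(s,a)+\frac{18HL^2}t+\sum_{i=1}^t\alpha_t^i\,Y^{k_i}_{h+1}(s^{k_i}_{h+1}),\qquad Y_h^k(s)=\min\{1,\max_aQ_h^k(s,a)\}.
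\end{equation}
Here $Q^k_h(s,a)=1$ if $t=0$, and $Y^k_{H+1}=0$. Episode $k$ maximizes $Q^k$. The weights are $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$, with $\alpha_j=(H+1)/(H+j)$. By \cite[Section 4, Lemma 4.1]{jin},
\begin{equation}\label{eq:alpha}
\sum_{i=1}^t\alpha_t^i=1,\qquad \max_i\alpha_t^i\le\frac{2H}t,\qquad\sum_{t\ge i}\alpha_t^i=1+\frac1H .
\end{equation}
For each cell, put $n=N^{K+1}$ if $N^{K+1}\ge B$, and $n=0$ otherwise. The routine then replays each of the $K$ policies $16$ times. For each cell it returns the empirical law of the first $n$ transitions seen in the replay, or the uniform law if $n=0$.

\paragraph{The Switching Problem.}
A \emph{switching policy} follows $\hat\pi$ until it chooses to switch, and may act arbitrarily from then on. It switches at most once. Switching at $\tau$ costs the price $\kappa(\tau)$ and is allowed only if $\kappa(\tau)\le2$. It is compulsory on reaching a non-terminal history with $\bar w(\tau)=0$. The switching problem for $\lambda$ and a kernel $q$ is to minimize $\E_q[f_\lambda+\text{price paid}]$. It is unconstrained and is solved by backward induction.

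\paragraph{Rounding.}
For a history $\tau$ consistent with $\hat\pi$, let $\cT(\tau)$ be the set of $t$ such that $\pi_t$ has not switched strictly before $\tau$. Whenever this set is nonempty, draw $t(\tau)$ uniformly from it, independently over $\tau$. The policy $\pi^{\rm out}$ follows $\hat\pi$ until the first $\tau$ at which $\pi_{t(\tau)}$ switches, and follows $\pi_{t(\tau)}$ from there. The draws are made only once, so $\pi^{\rm out}\in\Pi_\rho$.

\begin{theorem}\label{thm:up}
Let $\epsilon,\delta\in(0,1)$, let $\rho$ be any seed law, and put $D=D(\epsilon/H)$. Under Assumption~\ref{asm}, {\tt PRR} uses $\tO(SAH^3D/\epsilon^2)$ episodes and returns an $\epsilon$-optimal policy with probability at least $1-\delta$. For stationary MDPs, it uses $\tO(SAH^2(D+H)/\epsilon^2)$ episodes.
\end{theorem}

Playing $\pi^{\rm out}$ forever gives the same bound on the number of episodes that are not $\epsilon$-optimal. The next theorem gives the converse.

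\begin{theorem}\label{thm:low}
There is a numerical constant $c_2$ with the following property. Let $\epsilon\in(0,1)$, $S\ge c_2$, $A\ge2$, $2\le C\le S$ and $H\ge c_2\ln S$. Suppose that either
\begin{enumerate}
\item[(a)] $\rho$ is uniform, possibly on one point, and $I\ge1$; or
\item[(b)] $\rho$ is arbitrary, and $S,I\ge H/\epsilon$.
\end{enumerate}
Suppose that on every feasible CMDP with these parameters, a learner has at most $K\ge1$ episodes that are not $\epsilon$-optimal, with probability at least $9/10$. Then $K=\tilde\Omega(SAH^3D/\epsilon^2)$, where $D=D(\epsilon/H)$. If the guarantee is required only for stationary MDPs, then $K=\tilde\Omega(SAH^2D/\epsilon^2)$.
\end{theorem}

The bounds match for non-stationary MDPs. In the stationary setting of \cite{kjn} they match whenever $D\ge H$. For example, with $C\ge H$, deterministic policies require $\tilde\Theta(SAH^2\min\{C,H/\epsilon\}/\epsilon^2)$ episodes in that setting.

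\section{PAC Analysis}

We use two standard concentration bounds. First, let $X_1,\dots,X_K\in[0,1]$ be adapted, with conditional means $m_k$. With probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:chern}
\textstyle\sum_kX_k\le2\sum_km_k+x,\qquad\sum_km_k\le2\sum_kX_k+2x .
\end{equation}
Second, let $\hat q$ be the empirical law of $n$ independent samples from $q$. Let $G$ be a fixed function with values in an interval of length $\ell$, and let $x\ge1$. By Bernstein's inequality and its empirical version \cite{mp}, with probability $1-O(e^{-x})$,
\begin{equation}\label{eq:bern}
|(\hat q-q)G|\lesssim\sqrt{\min\{\Var_q(G),\Var_{\hat q}(G)\}\,x/n}+\ell x/n .
\end{equation}

``With high probability'' means with probability at least $1-\delta/20$. All failure probabilities below are at most $e^{-L}$ times a polynomial in $S,A,H,I,1/\eta$ and $L$, so a large $c_1$ suffices. A large $c_1$ also gives $j_0\le L$, $\ln(KH)\le L$, $\ln|\cN_j|\le4^jL^2$ and $4\beta2^{-L}\le\eta$. Hidden constants do not depend on $c_0$ or $c_1$.

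We generate the replay in \textsc{Explore} from an independent i.i.d.\ sequence for each cell, and define the returned law from the first $n$ entries of that sequence. Given the counts, the returned laws are then independent empirical laws. Lemma~\ref{lem:explore} shows that the learner does observe these entries.

For a call of \textsc{Explore} and a kernel $q$, put $r_h(s,a)=\min\{1,B/n\}$ and define the \emph{uncertainty}
\[
U^q_{H+1}=0,\qquad U^q_h(s)=\min\Big\{1,\max_a\big[r_h(s,a)+q_h(\cdot|s,a)U^q_{h+1}\big]\Big\}.
\]
We write $U^q(\tau)=U_h^q(s_h)$. This is a supermartingale under $q$ and any policy.

When a history $\tau$ and an action are fixed, $q$ also denotes the law of the next state, and $n$ is the count of the current cell. For a function $\Phi$ on histories, $q\Phi$ is then its mean at the next history. We call $q\Phi-\Phi(\tau)$ the \emph{$q$-drift} of $\Phi$.

\subsection{Proof of Theorem~\ref{thm:up}}

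The lemmas used here are proved in the next subsection. Their events hold together with probability at least $1-\delta$.

By Lemma~\ref{lem:star}, $\pi^*$ is feasible in line 2 when $c_0$ is large. Hence
\[
y_0\le J_0(\pi^*)+O(\eta),\qquad y_i\le l_i/H+\nu/2\quad(i\ge1).
\]
The true costs of $\hat\pi$ need not be close to $y$. However, Lemma~\ref{lem:repair} shows that each weighted average of $y$ can be attained in the true model, up to $O(\eta)$, by switching and paying the price. Lemma~\ref{lem:mix} deduces that the mixture of $\pi_1,\dots,\pi_T$ does so for all coordinates at once. Lemma~\ref{lem:round} shows that the price covers the rounding error. Together they give $J_i(\pi^{\rm out})\le y_i+O(\eta)$ for all $i$. For large $c_0$, the policy $\pi^{\rm out}$ is therefore $\epsilon$-optimal.

A call of \textsc{Explore} uses $17K=\tO((|\cZ|B+SAH^2)/\eta)$ episodes, and $T_0+T=\tO(\eta^{-2})$. Since $\eta\le1/H$, the total is $\tO(SAH\,D(\eta)/\eta^2)$. With pooling it is $\tO(SA(D(\eta)+H)/\eta^2)$. Finally, $\eta\ge\nu/(2c_0)$, and so $D(\eta)\le2c_0D(\nu)$. \qed

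\subsection{Technical Lemmas}

\subsubsection{Covering the state space}

\begin{lemma}\label{lem:explore}
For either call of \textsc{Explore}, with high probability, the replay visits every cell at least $n$ times, and $U^q_1(s_1)\lesssim\eta$ both for $q=p$ and for the returned kernel.
\end{lemma}

\begin{proof}
In both calls $B\ge4HL$. Let $\psi(x)=x^{1+1/L}$ on $[0,1]$. It is increasing and $2$-Lipschitz, and $\psi''\ge1/L$.

\emph{Optimism.} Fix $(h,s,a)$, $t\le K$ and $m\in\{0,1/K,\dots,1\}$. Let $X_i=\psi^{-1}(Y^{k_i}_{h+1}(s_{h+1}^{k_i}))$, and let $m_i$ be its mean given the past up to this transition. Put $\zeta_i=(\psi(X_i)-\psi(m))\mathbf 1\{m_i\ge m\}$, with $\zeta_i=0$ if there is no $i$th visit. Conditionally on the past, strong convexity and the Lipschitz bound give
\[
\E\zeta_i\ge\frac1{2L}\E(X_i-m)^2\mathbf 1\{m_i\ge m\}\ge\frac1{8L}\E\zeta_i^2 .
\]
Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, we get $\E e^{-\theta\zeta_i}\le1$ for $0\le\theta\le1/(8L)$. By \eqref{eq:alpha} we may take $\theta=t\alpha_t^i/(16HL)$. Thus, with high probability,
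\[
\textstyle\sum_i\alpha_t^i\zeta_i\ge-16HL^2/t\qquad\text{for all }h,s,a,t,m .
\]

We claim that $Y_h^k\ge\psi(U^p_h)$ for all $k$, by backward induction on $h$. Suppose the claim holds at $h+1$, so that every $m_i\ge pU^p_{h+1}$. Take $m$ to be $pU^p_{h+1}$ rounded down to the grid. The rounding changes $\psi$ by at most $2/K\le2/t$. As $r^k\ge r$, equation \eqref{eq:Q} gives
\[
Q_h^k(s,a)\ge2r_h(s,a)+\psi(pU^p_{h+1})\ge\psi\big(\min\{1,r_h(s,a)+pU^p_{h+1}\}\big).
\]
The final bound is trivial when $t=0$. This proves the claim.

\emph{Summation.} By \eqref{eq:Q} and \eqref{eq:alpha},
\[
\sum_kY_h^k(s_h^k)\le O(SAHL^3)+2\sum_kr_h^k(s_h^k,a_h^k)+\Big(1+\frac1H\Big)\sum_kY^k_{h+1}(s^k_{h+1}).
\]
At the $i$th visit to a cell, $N^k\ge i-H$. The sum of the rewards $r^k$ over all steps is therefore $O(|\cZ|BL)$. Unrolling the recursion gives $K\psi(U_1^p(s_1))\lesssim|\cZ|BL+SAH^2L^3\le K\eta$. Since $\psi(x)\ge x/e$ for $x\ge\eta$, we obtain $U_1^p(s_1)\lesssim\eta$.

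\emph{Replay.} Consider a cell with $n>0$, and let $\mu$ be the sum of its expected numbers of visits under the $K$ policies. Apply \eqref{eq:chern} to the visits divided by $H$. It gives $n\le2\mu+HL$, so $\mu\ge n/4$. It also shows that the replay makes at least $8\mu-HL\ge n$ visits.

\emph{The returned kernel $q$.} By \eqref{eq:bern}, every cell with $n>0$ satisfies
\[
qU^p_{h+1}\le(1+1/H)\,pU^p_{h+1}+O(HL/n)\le(1+1/H)\,pU^p_{h+1}+r/2 ,
\]
because $B\ge HL^5$. If some action at $(h,s)$ has $n=0$, then $U^p_h(s)=1$. Backward induction now gives $U^q_h\le2(1+1/H)^{H+1-h}U^p_h\le2eU^p_h$.
\end{proof}

\begin{lemma}\label{lem:drift}
Fix a policy, a kernel $q$ and a stopping time $\sigma\le H+1$. Suppose that up to time $\sigma$, the function $\Phi$ takes values in an interval of length $\ell$. Suppose that before $\sigma$ its $q$-drift is at most $\ell B/n$ whenever $n>0$. Then, for each history $\tau$ up to time $\sigma$,
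\[
\E_q[\Phi(\tau_\sigma)\mid\tau]-\Phi(\tau)\le\ell\,U^q(\tau).
\]
\end{lemma}

\begin{proof}
The drift is at most $\ell r$, including when $n=0$. The left side vanishes at $\sigma$. Before $\sigma$, it is at most $\ell$, and at most $\ell r$ plus its own mean at the next history. Apply backward induction.
\end{proof}

\subsubsection{Comparing the true and empirical models}

\begin{lemma}\label{lem:star}
With high probability, $J_i(\pi^*;\hat p)\le J_i(\pi^*)+O(\eta)$ for all $i$.
\end{lemma}

\begin{proof}
Let $M(\tau)\in[0,1]$ be the expected value of $f_i$ when $\pi^*$ is continued from $\tau$ under $p$. Its $p$-drift is zero. Call $\tau$ exceptional if $n>0$ and \eqref{eq:bern} fails for $M$ at the next history. Here we take $x=L$ without pooling and $x=HL$ with pooling.

Let $P$ be the probability of meeting an exceptional history under $\pi^*$ and $\hat p$. Without pooling, whether $\tau$ is exceptional depends only on $\hat p_h$, while the probability of reaching $\tau$ depends only on earlier steps. Hence $\E P\lesssim He^{-L}$. With pooling, each seed value has at most $HS^H$ histories under $\pi^*$, so $\E P\lesssim HS^He^{-HL}$. By Markov's inequality, $P\le\eta$ with high probability.

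Let $\Phi=M-\eta M^2$. At a non-exceptional history with $n>0$, its $\hat p$-drift is at most
\[
|(\hat p-p)M|-\eta\Var_{\hat p}(M)\le O\big(x/(\eta n)\big)\le O(B/n).
\]
Apply Lemma~\ref{lem:drift}, stopped at the first exceptional history. The claim follows from Lemma~\ref{lem:explore}, $|\Phi-M|\le\eta$ and $P\le\eta$.
\end{proof}

The next two lemmas concern two cases:
\begin{enumerate}
\item[(A)] the unconstrained problem with cost $f_\lambda$, with $(q,q')=(p,\hat p)$ and the counts of line 1;
\item[(B)] the switching problem, with $(q,q')=(\tilde p,p)$ and the counts of line 4.
\end{enumerate}
In case (B), histories record any switch already made, and actions include the decision to switch. Let $V_\lambda(\tau)\in[0,3]$ be the optimal expected total cost under $q$, including the cost already incurred along $\tau$. Its $q$-drift is nonnegative for every action and zero for an optimal one. It is $1$-Lipschitz in $\lambda$.

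For $\lambda=\lambda^{(j_0)}\in\cN_{j_0}$, let $\lambda^{(j-1)}$ be a fixed nearest point of $\cN_{j-1}$ to $\lambda^{(j)}$, for $j\ge2$. With the convention $V_{\lambda^{(0)}}=0$, put
\[
F_j=V_\lambda-V_{\lambda^{(j)}},\qquad G_j=F_{j-1}-F_j,\qquad\gamma_j=2^{2-j}.
\]
Then $|F_j|\le\gamma_j$, $|G_j|\le3\gamma_j$ and $F_j=\sum_{k>j}G_k$. In particular, $V_\lambda=F_0=\sum_kG_k$.

\begin{lemma}\label{lem:links}
In both cases, with high probability, the following holds for all $\lambda\in\cN_{j_0}$ and all histories and actions with $n>0$:
\[
\err:=\sum_{j=1}^{j_0}|(q'-q)G_j|\lesssim L\sum_{j=1}^{j_0}\sqrt{\frac{\min\{\Var_q(G_j),\Var_{q'}(G_j)\}}{\gamma_j^2\,n}}+\frac{L^2}{\eta n}.
\]
\end{lemma}

\begin{proof}
View $G_j$ as a function of the next state. Additive constants do not affect the claim. Since costs are additive, $G_j$ is determined up to a constant by $\lambda^{(j)}$ and $h$. The only exception is a step in case (B) with no switch so far. There it also depends on $\tau$, which is one of at most $T_0H$ observed histories.

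In case (A), these functions are not random. In case (B), given lines 1--3, they depend only on $\tilde p_{h+1},\dots,\tilde p_H$, and so are independent of $\tilde p_h$. Apply \eqref{eq:bern} with $x=4^jL^2+L\lesssim L^2/\gamma_j^2$, and take a union bound. Then sum over $j$, using $\sum_j1/\gamma_j\le1/\eta$.
\end{proof}

\begin{lemma}\label{lem:chain}
On the event of Lemma~\ref{lem:links}, for every $\lambda\in\cN_{j_0}$, history $\tau$ and policy $\pi$,
\[
\E^\pi_{q'}[\text{total cost}\mid\tau]\ge V_\lambda(\tau)-O(\eta+U^{q'}(\tau)).
\]
If $\pi$ takes a $q$-optimal action at every history, then also
\[
\E^\pi_{q'}[\text{total cost}\mid\tau]\le V_\lambda(\tau)+O(\eta+U^{q'}(\tau)).
\]
\end{lemma}

\begin{proof}
The function $\phi_j(x)=2x/\gamma_j-x^2/\gamma_j^2$ is increasing on $[-\gamma_j,\gamma_j]$, with slope at most $2^j$ and $|\phi_j|\le3$. Let
\[
\Psi=\frac\eta L\sum_{j=0}^{j_0-1}\phi_j(F_j),\qquad\text{so that }|\Psi|\le3\eta .
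\]
Fix a history and an action with $n>0$. Let $\Delta\ge0$ be the $q$-drift of $V_\lambda$, and put $v_j=\Var_{q'}(F_j)/\gamma_j^2$. The $q$-drift of $V_{\lambda^{(j)}}$ is nonnegative, so $q'F_j\le F_j(\tau)+\Delta+\err$. Therefore
\[
q'\phi_j(F_j)=\phi_j(q'F_j)-v_j\le\phi_j(F_j(\tau))+2^j(\Delta+\err)-v_j .
\]
As $\sum_{j<j_0}2^j\le1/\eta$, the $q'$-drift of $\Psi$ is at most $\Delta+\err-(\eta/L)\sum_jv_j$.

We have $\sqrt{\Var_{q'}(G_j)}/\gamma_j\le2\sqrt{v_{j-1}}+\sqrt{v_j}$, with $v_{j_0}=0$. Lemma~\ref{lem:links} and the arithmetic--geometric mean inequality give
\[
2\err\le\frac\eta L\sum_jv_j+O\Big(\frac{L^4}{\eta n}\Big).
\]
The $q'$-drift of $V_\lambda$ is within $\err$ of $\Delta$. Hence $\Psi-V_\lambda$ has $q'$-drift at most $O(B/n)$ for every action. The same holds for $\Psi+V_\lambda$ when $\Delta=0$. Apply Lemma~\ref{lem:drift} to each with $\sigma=H+1$.
\end{proof}

\subsubsection{Repairing the empirical plan}

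Let $w(\tau)$ be the true probability of $\tau$ under $\hat\pi$, and let $V_\lambda$ be as in case (A). On histories consistent with $\hat\pi$, define $W_\lambda=f_\lambda$ at step $H+1$ and
\[
W_\lambda(\tau)=\min\{V_\lambda(\tau)+4\beta w(\tau),\ pW_\lambda\},
\]
where the second term uses the action $\hat\pi(\tau)$. This is the value of an idealized switching problem with price $4\beta w$.

\begin{lemma}\label{lem:repair}
With high probability, for all $\lambda\in\cN_{j_0}$,
\[
\sum_\xi\rho(\xi)W_\lambda(\xi,s_1)\le\langle\lambda,y\rangle+O(\eta).
\]
\end{lemma}

\begin{proof}
We use the events of Lemmas~\ref{lem:explore} and~\ref{lem:links}, together with the event that, in every cell with $n>0$ and for every $s'$,
\begin{equation}\label{eq:entry}
|\hat p(s')-p(s')|\lesssim\sqrt{p(s')(1-p(s'))L/n}+L/n .
\end{equation}
The rest of the argument is deterministic, so the dependence of $\hat\pi$ on $\hat p$ is harmless. Fix $\lambda$ and $\xi$, and abbreviate $D_\xi=D_\xi(\eta)\le2/\eta$.

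\emph{One step.} Let $g=W_\lambda-V_\lambda$. Backward induction gives $V_\lambda\le W_\lambda\le1$, so $0\le g\le\min\{1,4\beta w\}$. Fix a history $\tau$ with seed $\xi$ and $n>0$, and view $g$ as a function of the next state. It vanishes outside the support of $p$, and
\[
\sum_{s'}g(s')^2\le\sum_{s'}g(s')\le\min\{C,4\beta\rho(\xi)\}\lesssim LD_\xi .
\]
Let $s^\circ$ be a fixed most likely next state under $p$. Put $u=1-p(s^\circ)$ and $\hat u=1-\hat p(s^\circ)$. Then $\sum_{s'}p(s')(1-p(s'))\le2u$. By \eqref{eq:entry} and the Cauchy--Schwarz inequality,
\[
|(\hat p-p)g|\lesssim L\sqrt{uD_\xi/n}+L^2D_\xi/n .
\]
Centering $G_j$ at $G_j(s^\circ)$ shows that $\Var_p(G_j)\lesssim u\gamma_j^2$. Lemma~\ref{lem:links} then gives
\[
|(\hat p-p)V_\lambda|\lesssim L^2\sqrt{u/n}+L^2/(\eta n).
\]
By \eqref{eq:entry} at $s^\circ$, we have $u\le2\hat u+O(L/n)$. Combining these bounds,
\[
|(\hat p-p)W_\lambda|\lesssim L^2\sqrt{\hat uD_\xi/n}+L^3/(\eta n).
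\]
Put $\ell_\xi=1+\sqrt{D_\xi/D(\eta)}$, so that $D_\xi\le\ell_\xi^2D(\eta)$. Since $B\ge L^5D(\eta)/\eta$, the arithmetic--geometric mean inequality yields
\begin{equation}\label{eq:step}
|(\hat p-p)W_\lambda|\le\frac{\ell_\xi\eta}L\,\hat u+O(\ell_\xi B/n).
\end{equation}

\emph{Summing over steps.} Let $b(\tau)$ count the transitions in $\tau$ that did not go to the corresponding state $s^\circ$. Its $\hat p$-drift is $\hat u$. Let $\sigma$ be the first step with $b=L$, or $H+1$ if there is none. The $p$-drift of $W_\lambda$ is nonnegative. By \eqref{eq:step}, the function $-W_\lambda-\ell_\xi\eta b/L$ therefore has $\hat p$-drift at most $O(\ell_\xi B/n)$. Its range up to time $\sigma$ has length at most $2\ell_\xi$. Lemmas~\ref{lem:explore} and~\ref{lem:drift} give
\[
W_\lambda(\xi,s_1)\le\E^{\hat\pi}_{\hat p}[W_\lambda(\tau_\sigma)\mid\xi]+O(\ell_\xi\eta).
\]
Each transition counted by $b$ has true probability at most $1/2$. Thus either $\tau_\sigma$ is terminal or $w(\tau_\sigma)\le2^{-L}$. In both cases $W_\lambda(\tau_\sigma)\le V_\lambda(\tau_\sigma)+\eta$. By Lemma~\ref{lem:chain},
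\[
V_\lambda(\tau_\sigma)\le\E^{\hat\pi}_{\hat p}[f_\lambda\mid\tau_\sigma]+O(\eta+U^{\hat p}(\tau_\sigma)).
\]
Since $U^{\hat p}$ is a supermartingale that starts at $O(\eta)$, we conclude that
\[
W_\lambda(\xi,s_1)\le\E^{\hat\pi}_{\hat p}[f_\lambda\mid\xi]+O(\ell_\xi\eta).
\]
Now average over $\xi$. By \eqref{eq:D}, $\sum_\xi\rho(\xi)\ell_\xi=2$.
\end{proof}

For a switching policy $\pi$, write $\bar J_i(\pi)=\E_p^\pi[f_i+\text{price paid}]$.

\begin{lemma}\label{lem:mix}
With high probability, on the preceding events, $\kappa\ge\beta w$ at all histories, and
\[
\frac1T\sum_{t=1}^T\bar J_i(\pi_t)\le y_i+O(\eta)\qquad(0\le i\le I).
\]
\end{lemma}

\begin{proof}
Let $w_0=\eta/\beta=L/T_0$. At each step, partition the histories into singletons with $w\ge w_0$ and groups of the remaining histories, each of mass at most $2w_0$. At most $1/w_0+1$ parts are needed. Applying \eqref{eq:chern} to each part gives $w\le2\bar w+2w_0$ and $\bar w\le2w+5w_0$ at every history. Hence
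\[
\beta w\le\kappa\le4\beta w+12\eta .
\]

Before a switch, the optimal value of the switching problem under $p$ is at most $W_\lambda+12\eta$. This follows by backward induction. If $\bar w(\tau)=0$, the value is $V_\lambda+2\eta\le W_\lambda+2\eta$. If $W_\lambda=V_\lambda+4\beta w$, then $4\beta w\le1$, so switching is allowed and gives the bound. In the remaining case $W_\lambda=pW_\lambda$, and following $\hat\pi$ gives the bound.

Apply Lemma~\ref{lem:chain} in case (B), using its second inequality for $\pi_t$ and its first for a switching policy that is optimal under $p$. It shows that $\pi_t$ is $O(\eta)$-optimal under $p$ for the vector $\lambda$ of line 6. Replacing $\lambda$ by $\lambda^t$ changes $f_\lambda$ and $\langle\lambda,y\rangle$ by at most $\eta$. Lemma~\ref{lem:repair} therefore gives
\[
\langle\lambda^t,\bar J(\pi_t)-y\rangle\le O(\eta)\qquad\text{for all }t.
\]

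The vector $X_t$ has entries in $[-1,3]$ and conditional mean $\bar J(\pi_t)-y$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the quantity $\ln\sum_i\exp(\eta\sum_{t'\le t}X_{t',i})$ grows by at most $\eta\langle\lambda^t,X_t\rangle+9\eta^2$ in round $t$. Thus
\[
\max_i\sum_tX_{t,i}\le\sum_t\langle\lambda^t,X_t\rangle+\ln(I+1)/\eta+9\eta T .
\]
By Azuma's inequality, replacing each $X_t$ by its conditional mean changes either side by $O(\sqrt{TL})=O(\eta T)$. Divide by $T$.
\end{proof}

\subsubsection{Removing the extra randomness}

\begin{lemma}\label{lem:round}
If $\kappa\ge\beta w$, then with high probability $J_i(\pi^{\rm out})\le\frac1T\sum_t\bar J_i(\pi_t)+\eta$ for all $i$.
\end{lemma}

\begin{proof}
Fix $i$ and put $\theta=\beta/9$. For $\cT(\tau)\ne\emptyset$, let $G(\tau)\in[0,3]$ be the average over $t\in\cT(\tau)$ of $\E_p^{\pi_t}[f_i+\text{price paid}\mid\tau]$. Let $X(\tau)$ be the expected value of $f_i$ when the rounded policy is continued from $\tau$ with no earlier switch. It depends only on the draws at $\tau$ and its descendants. We prove by backward induction that, over the draws,
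\begin{equation}\label{eq:mgf}
\E\exp(\theta w(\tau)X(\tau))\le\exp(\theta w(\tau)G(\tau)).
\end{equation}
Equality holds at terminal histories.

Write $w=w(\tau)$, and let $x$ be the fraction of $\cT(\tau)$ that switches at $\tau$. Put $Z_0=pG$, or $Z_0=0$ if $x=1$. Let $Z=X(\tau)$ if $\pi_{t(\tau)}$ switches at $\tau$, and $Z=Z_0$ otherwise. Then $G(\tau)=\E Z+x\kappa(\tau)$. The draws below different children of $\tau$ are independent, so the induction hypothesis gives $\E e^{\theta wX(\tau)}\le\E e^{\theta wZ}$. This settles the case $x=0$.

If $x>0$, then $\beta w\le\kappa(\tau)\le2$, so $|\theta w(Z-Z_0)|\le1$. Therefore
\[
\E e^{\theta wZ}\le\exp(\theta w\,\E Z+9\theta^2w^2x)\le\exp\big(\theta w(\E Z+x\kappa(\tau))\big),
\]
which proves \eqref{eq:mgf}. Multiply \eqref{eq:mgf} over the initial histories $(\xi,s_1)$. By Markov's inequality, the claim for $i$ fails with probability at most $e^{-\theta\eta}=e^{-L}$.
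\end{proof}

\section{Lower Bound}

Let $\Lambda$ be the least even integer above $c_3\ln(SAH/\epsilon)$, for a large numerical constant $c_3$. Put $Z=SAH$, or $Z=SA$ in the stationary case. We will show that $K\gtrsim ZD/(\Lambda^{10}\nu^2)$.

\subsection{The Hard Instances}

\paragraph{Common Structure.}
A deterministic balanced binary tree leads from the initial state to a set of \emph{bins}. Of these, $k_0$ are \emph{test bins}, and the others are absorbing. Each test bin is the root of a further such tree with $\lfloor S/(4k_0)\rfloor$ leaves. These $k_0$ trees use at most $S/2$ states. Unused actions duplicate others, and unused states are unreachable.

In the stationary case, an \emph{arm} is a leaf together with an action. In the non-stationary case, the agent may first wait at the start for up to $\lfloor H/4\rfloor$ steps, and each waiting time gives different arms. Each test bin has $N\ge4$ arms, with $k_0N\gtrsim Z$. Only arms have random transitions. In each test bin one arm, chosen uniformly and independently, is \emph{special}, and the others are \emph{ordinary}.

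Every episode is absorbed by step $H/2$. A function $\varphi$ from absorbing states to $[-1,1]$ is encoded by the cost $(1+\varphi)/2$ in each of the last $\lfloor H/2\rfloor$ steps. We may thus use any such $\E\varphi$ as an objective or a constraint, and an $\epsilon$-optimal policy errs by at most $5\nu$ in each. Every absorbing state has a \emph{score} $Y\in\{-1,0,1\}$, with $Y=0$ at the absorbing bins. The objective is to minimize $\E Y$.

A policy sends each seed value, or \emph{atom}, to one bin and at most one arm. This assignment does not depend on the unknown laws. The \emph{guess} of the policy in a test bin is the arm of that bin that receives the most mass.

\paragraph{The Critical Scale.}
List the masses of the atoms as $\rho_1\ge\rho_2\ge\cdots$, and let $a(x)=x\sqrt{\min\{C,x/\nu\}}$. Let $k$ maximize $k\,a(\rho_k)$. Put $\theta=\rho_k$ and $\Gamma=k\,a(\theta)$, and note that $k\theta\le1$. We have $a(\rho_j)\le\Gamma/j$ for all $j$, and $a(\rho_j)\le\rho_j$ for $j>1/\nu$. Hence
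\begin{equation}\label{eq:Gamma}
\sqrt D\le1+\sum_ja(\rho_j)\le2+\Gamma(1+\ln(1/\nu)).
\end{equation}
The rest of this subsection assumes $\Gamma^2>\Lambda^8$, which implies $\min\{C,\theta/\nu\}>\Lambda^8$. Set
\begin{equation}\label{eq:par}
m=\Big\lfloor\frac{\min\{C,\theta/\nu\}}{\Lambda^3}\Big\rfloor\ge\Lambda^5,\qquad\gamma=\frac{\Lambda^2\nu}{k\theta}\le\frac1{km\Lambda}.
\end{equation}

\paragraph{The Arms.}
Each test bin has its own $2m$ states $(j,\pm)$, $1\le j\le m$, and its own two absorbing states, with scores $+1$ and $-1$. At $(j,\pm)$ the agent chooses which of the two to enter. An arm with parameter $z\in[-1,1]^m$ moves to $(j,\pm)$ with probability $(1\pm\gamma z_j)/(2m)$. The parameters are drawn independently from the priors of Lemma~\ref{lem:prior}.

The \emph{imbalance} of an arm is $u=\gamma\|z\|_1/m\le\gamma$. Suppose that an atom uses this arm and sends $t$ of the $2m$ states to score $+1$. Then
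\begin{equation}\label{eq:lattice}
\big|\E[Y\mid\xi]-(t/m-1)\big|\le u .
\end{equation}
Sending exactly the less likely state of each pair to $+1$ gives $\E[Y\mid\xi]=-u$.

\paragraph{The Constraints.}
Each bin $b$ has a target mass $\omega_b$, and we write $x_b$ for the mass that a policy sends to it. For every test bin we impose
\begin{equation}\label{eq:pin}
\E[Y\mathbf 1\{\text{bin }b\}]\ge-\gamma\omega_b .
\end{equation}

In case (a), $\rho$ has $k$ atoms and $\theta=1/k$. We use a single bin, which is a test bin with $\omega_b=1$. Then \eqref{eq:pin} is the only constraint.

In case (b), give each atom of mass above $\theta/4$ its own bin. Pack the other atoms into bins of mass at most $\theta/4$, merging bins while possible. Let $\omega_b$ be the mass assigned to bin $b$. There are $O(1/\theta)$ bins. The test bins are those of the atoms $j\le k$ with $\rho_j<2\theta$. Since $a(2\theta)\ge2a(\theta)$, the choice of $k$ implies that at most $k/2$ atoms have mass at least $2\theta$. So $k/2\le k_0\le k$. Define
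\[
\phi(x)=\frac4\theta\int_{\theta/4}^{\theta/2}(x-t)_+\,dt .
\]
This function is convex and vanishes on $[0,\theta/4]$. Its derivative lies in $[0,1]$ and is $(4/\theta)$-Lipschitz. In addition to \eqref{eq:pin}, impose
\begin{equation}\label{eq:load}
\sum_b\phi'(\omega_b)(x_b-\omega_b)\le0,\qquad\pm\langle v,x-\omega\rangle\le0\quad\text{for each row }v\text{ of a Hadamard matrix},
\end{equation}
where $x-\omega$ is padded with zeros to the next power of two.

Case (b) uses $O(1/\theta)\le1/\nu\le I$ constraints. Outside the $k_0$ trees, it uses $O(1/\theta+km)=O(1/(\nu\Lambda^3))\le S/2$ states. Case (a) uses $O(m)\le S/2$ such states. Trivial constraints bring the total to $I$.

Let $u_b^*$ be the imbalance of the special arm of test bin $b$. Consider the policy that sends each atom to its assigned bin, uses the special arms, and sends the less likely state of each pair to $+1$. It is feasible, so Assumption~\ref{asm} holds and
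\begin{equation}\label{eq:bench}
\E^{\pi^*}Y\le-\sum_{b\text{ test}}\omega_bu_b^* .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:low}}

Suppose that a random instance with the common structure has the following two properties.
\begin{enumerate}
\item[(i)] With probability at least $0.99$, every $\epsilon$-optimal policy guesses the special arm in at least $9/10$ of the test bins.
\item[(ii)] The laws of $n\ge1$ samples from a special and from an ordinary arm, averaged over the priors, are within $0.01$ in total variation.
\end{enumerate}
Run the learner for $10K$ episodes and output the guesses of the policy of a uniformly chosen episode. This uses at most $10K$ arm samples. The expected fraction of correct guesses is at least $0.89\cdot0.9\cdot0.9>2/3$. By Lemma~\ref{lem:needle}, $K\gtrsim k_0Nn\gtrsim Zn$.

First take one test bin and no constraints. Let each arm lead directly to a score $\pm1$, with mean $-10\nu$ for the special arm and $10\nu$ for the others. An $\epsilon$-optimal policy sends mass at least $3/4$ to the special arm, so (i) holds. By \eqref{eq:coin} below, (ii) holds with $n=\lfloor(1000\nu)^{-2}\rfloor$, which is positive because $H$ is large. Thus $K\gtrsim Z/\nu^2$. By \eqref{eq:Gamma}, this proves the theorem when $\Gamma^2\le\Lambda^8$.

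If $\Gamma^2>\Lambda^8$, use the instance constructed above. Lemmas~\ref{lem:prior} and~\ref{lem:rigid} give (i) and (ii) with
\[
n=\lfloor m/\gamma^2\rfloor\gtrsim\frac{(k\theta)^2\min\{C,\theta/\nu\}}{\Lambda^7\nu^2}=\frac{\Gamma^2}{\Lambda^7\nu^2}\gtrsim\frac D{\Lambda^9\nu^2}.
\]
This proves the theorem in the remaining case. \qed

\subsection{Technical Lemmas}

Let $Q^\pm$ be the law of $n$ independent signs with mean $\pm\gamma$. Their Hellinger affinity is $(1-\gamma^2)^{n/2}$. For any $\gamma\in[0,1]$, it follows that
\begin{equation}\label{eq:coin}
\mathrm{TV}(Q^+,Q^-)\le\sqrt{1-(1-\gamma^2)^n}\le\gamma\sqrt n .
\end{equation}

\begin{lemma}\label{lem:prior}
There are priors for special and ordinary arms that satisfy (ii) with $n=\lfloor m/\gamma^2\rfloor$. With probability at least $0.99$, the imbalance of every special arm exceeds that of every ordinary arm by at least $\gamma\Lambda^{-3/2}/2$.
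\end{lemma}

\begin{proof}
Independently for each $j$, let $z_j=\Lambda^{-1}\sum_{l=1}^\Lambda\sigma_{jl}$, where the signs $\sigma_{jl}$ are uniform conditionally on their product. The product is $+1$ for all $j$ under one prior, and $-1$ under the other. Relative to uniform signs, the two densities are $1\pm\prod_l\sigma_{jl}$.

\emph{Separation.} For an even integer $r$, we have $\frac14(|r+2|-2|r|+|r-2|)=\mathbf 1\{r=0\}$. Averaging first over two of the signs shows that, for uniform signs,
\[
\Big|\E\Big[\big|\textstyle\sum_l\sigma_l\big|\prod_l\sigma_l\Big]\Big|=\displaystyle\binom{\Lambda-2}{\Lambda/2-1}2^{2-\Lambda}\ge\frac1{\sqrt{2\Lambda}} .
\]
The two values of $\E|z_j|$ therefore differ by at least $\Lambda^{-3/2}$. Use the prior with the larger value for special arms. By Hoeffding's inequality, $\|z\|_1/m$ is within $\Lambda^{-3/2}/4$ of its mean, except with probability $2e^{-m/(8\Lambda^3)}\le2e^{-\Lambda^2/8}$. Take a union bound over the at most $SAH$ arms.

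\emph{Indistinguishability.} A sample can be generated by choosing $(j,l)$ uniformly and drawing a sign with mean $\gamma\sigma_{jl}$. Reveal $l$ as well, and condition on all these indices. Let $n_{jl}$ count the occurrences of $(j,l)$, and let $Q_{jl}^\pm$ be the law of the corresponding signs when $\sigma_{jl}=\pm1$. Observations for different $j$ are independent. For a fixed $j$, the two laws differ by $2\bigotimes_l\frac12(Q^+_{jl}-Q^-_{jl})$. By \eqref{eq:coin}, their distance is $\prod_l\mathrm{TV}(Q_{jl}^+,Q_{jl}^-)\le\prod_l\gamma\sqrt{n_{jl}}$.

The counts are multinomial, so $\E\prod_ln_{jl}\le(n/(m\Lambda))^\Lambda$. By Jensen's inequality, the total distance is at most
\[
m\big(\gamma^2n/(m\Lambda)\big)^{\Lambda/2}\le m\Lambda^{-\Lambda/2}\le0.01 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rigid}
On the event of Lemma~\ref{lem:prior}, every $\epsilon$-optimal policy guesses the special arm in at least $9/10$ of the test bins.
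\end{lemma}

\begin{proof}
\emph{Case (a).} Let $t_\xi$ and $u_\xi$ be the quantities in \eqref{eq:lattice} for atom $\xi$. If $\sum_\xi t_\xi\le km-1$, then by \eqref{eq:par},
\[
\E Y\le-1/(km)+\gamma\le-(\Lambda-1)\gamma<-\gamma-5\nu .
\]
This violates \eqref{eq:pin} by more than the tolerance. So $\sum_\xi t_\xi\ge km$, and $\E Y\ge-k^{-1}\sum_\xi u_\xi$. By \eqref{eq:bench}, $k^{-1}\sum_\xi(u_b^*-u_\xi)\le5\nu$. The fraction of atoms using ordinary arms is thus at most $10\nu\Lambda^{3/2}/\gamma=10/\sqrt\Lambda<1/2$, and the guess is correct.

\emph{Case (b).} We first show that each test bin receives essentially one atom. The Hadamard constraints in \eqref{eq:load} and Parseval's identity give $\|x-\omega\|_2\le5\nu$. By construction, $\sum_b\phi(\omega_b)=\sum_\xi\phi(\rho(\xi))$. Taylor's formula and the first constraint in \eqref{eq:load} therefore give
\begin{equation}\label{eq:excess}
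\sum_b\Big[\phi(x_b)-\sum_{\xi\text{ sent to }b}\phi(\rho(\xi))\Big]\le5\nu+\frac2\theta(5\nu)^2\le6\nu .
\end{equation}
Every bracket is nonnegative, since $\phi$ is convex and $\phi(0)=0$.

For a test bin, $x_b\ge\theta-5\nu\ge3\theta/4$. Let $r_b$ be the mass it receives apart from its largest atom. For $t\in[\theta/4,\theta/2]$, consider
\[
(x_b-t)-\sum_{\xi\text{ sent to }b}(\rho(\xi)-t)_+ .
\]
If no atom in the bin exceeds $t$, this equals $x_b-t\ge\theta/4$. If exactly one does, it equals $r_b$. If two or more do, it is at least $t\ge\theta/4$. Averaging over $t$, the bracket in \eqref{eq:excess} is at least $\min\{r_b,\theta/4\}$. Since $6\nu<\theta/4$, we obtain
\begin{equation}\label{eq:dust}
\sum_{b\text{ test}}r_b\le6\nu .
\end{equation}
In particular, the guess in a test bin is the arm used by its largest atom.

Let $t_b$ and $u_b$ be the quantities in \eqref{eq:lattice} for that atom. We have $\gamma\le1/(m\Lambda)$, $\nu\le\theta/(m\Lambda^3)$ and $\omega_b<2\theta$. If $t_b\le m-1$, then
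\[
\E[Y\mathbf 1\{\text{bin }b\}]\le-(x_b-r_b)(1/m-\gamma)+r_b\le-\frac\theta{4m}<-\gamma\omega_b-5\nu ,
\]
which violates \eqref{eq:pin} by more than the tolerance. Hence $t_b\ge m$, and
\[
\E[Y\mathbf 1\{\text{bin }b\}]\ge-x_bu_b-r_b\ge-\omega_bu_b-5\nu\gamma-r_b .
\]
Sum over the test bins, and use \eqref{eq:bench}, \eqref{eq:dust} and $k\gamma\le1$. This gives
\[
\sum_{b\text{ test}}\omega_b(u_b^*-u_b)\le16\nu .
\]
A correct guess contributes zero. A wrong guess contributes at least $\theta\gamma\Lambda^{-3/2}/2=\nu\sqrt\Lambda/(2k)$. There are thus at most $32k/\sqrt\Lambda\le k_0/10$ wrong guesses.
\end{proof}

\begin{lemma}\label{lem:needle}
Assume (ii). If a procedure takes at most $M$ arm samples, and its expected fraction of correct guesses is at least $2/3$, then $M\ge k_0Nn/40$.
\end{lemma}

\begin{proof}
Put $t=10M/k_0$. In every run, at most a tenth of the test bins receive more than $t$ samples. So there is a bin $b$ that, with probability at least $2/3-1/10$, receives at most $t$ samples and is guessed correctly.

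For an arm $\alpha$ of $b$, let $E_\alpha$ be the union of two events. The first is that $\alpha$ receives more than $n$ of the first $\lfloor t\rfloor$ samples of $b$. The second is that $b$ receives at most $t$ samples and the guess is $\alpha$. The event $E_\alpha$ depends on the samples of $\alpha$ only through the first $n$. By (ii), making $\alpha$ ordinary instead of special changes its probability by at most $0.01$.

After this change, bin $b$ has no special arm, so the resulting law is the same for all $\alpha$. In any run, at most $t/n+1$ of the events $E_\alpha$ occur. Averaging over $\alpha$ gives
\[
\frac23-\frac1{10}\le\frac{t/n+1}N+0.01 .
\]
Since $N\ge4$, it follows that $t\ge Nn/4$.
\end{proof}

\section{Conclusions}

We determined, up to logarithmic factors, how the number of episodes needed to learn a finite-horizon CMDP depends on the randomness available to the policy. When transitions may have many successors, the seed enters only through its R\'enyi entropy of order $3/2$.

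Several questions remain open. For stationary MDPs, our bounds differ by a factor $1+H/D$. For non-uniform seeds, the lower bound uses many constraints, and the rate with a single constraint may be smaller. The upper bound uses history-dependent policies, and we have not treated the restriction to Markov policies. Finally, the results are statistical: line 2 of {\tt PRR} is NP-hard in general.

\end{document}
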